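# Multi-Hop De-anonymization of Social Networks: the Reach of Collectiveness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A seedless attack identifies the users of an anonymized network by comparing it with a second sample of the same underlying network. Zhang, Fu, Wang and Lu proposed to compare all distances up to $l$ by minimizing the *collective adjacency disagreement* (CAD), and claimed that mean degree of order $(\log n)^{1/l}$ then suffices. Isolated nodes rule this out. We determine how much a fixed number $l\ge2$ of hops can gain on the most favorable network.**

**Let the underlying network have independent edges and mean degree $D$, with edge sampling rate $s$ and fixed node sampling rate $t$. For fixed $s$ and vanishing edge probabilities, the least $D$ at which CAD can match every node is $(1+o(1))\log n/(st)$, whereas one hop needs at least $(1-o(1))\log n/(s^2t)$. For networks with comparable expected degrees and $\log^{9l}n\le D\le n^{1/(9l)}$, the least observed degree $sD$ at which CAD can succeed is $D^{1/\lceil 3l/2\rceil}$, up to a polylogarithmic factor. Networks of overlapping groups attain both bounds. On such networks $l$ hops can match every node while all smaller numbers of hops fail, although almost no node has an edge common to both samples.**

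## I. Introduction

Removing names from a social network does not protect its users if an adversary can align it with a labeled network on the same population [2]. In the usual model [3], both networks are random samples of one underlying network. The standard attack seeks the matching with the fewest disagreeing edges, so its evidence consists of the edges that survive in both samples.

Zhang, Fu, Wang and Lu [1] proposed to compare the distance-$i$ relations for all $i\le l$. Their Theorem 2 allows unequal edge probabilities, and its proof asserts that the correct matching beats every other one at mean degree of order $(\log n)^{1/l}$. This cannot hold for $l\ge2$, because the anonymized network then has many isolated nodes. For Erdős–Rényi networks the claim already conflicts with the converse of [4].

The idea nevertheless has real content. Two users can be at the same distance in both samples along entirely different paths. Multi-hop relations may therefore identify a user none of whose edges is observed twice. How far can this effect be pushed, and what does each further hop add?

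We answer with lower bounds over whole classes of networks and with examples that attain them. Throughout, $l$ and $t$ are fixed. Our contributions are as follows.

1. For fixed $s$ and edge probabilities tending to zero, no method matches every node below mean degree $\log n/(st)$, and one hop fails below $\log n/(s^2t)$. For each $l\ge2$ and $\varepsilon>0$, we construct a model of mean degree $(1+\varepsilon+o(1))\log n/(st)$ on which CAD matches every node.

2. For vanishing $s$, we prove a root law in the underlying degree $D$. Suppose that expected degrees are comparable, $l\ge2$, and $\log^4n\le sD=o(D^{1/\lceil3l/2\rceil})$. Then every CAD minimizer mismatches almost all nodes. For $\log^{9l}n\le D\le n^{1/(9l)}$, we construct networks on which a polylogarithmic factor above $D^{1/\lceil3l/2\rceil}$ suffices to match every node.

3. The levels form a strict hierarchy. For every $l\ge2$ there are a network and a sampling rate for which level $l$ succeeds and every lower level fails, while only $n^{1-\Omega(1)}$ nodes touch a common edge.

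The positive results concern the exact minimizer of CAD. We do not claim an efficient algorithm for finding it.

## II. Related Works

For sparse Erdős–Rényi networks with $t=1$, exact matching has a sharp threshold at $s^2D=\log n$, and the one-hop objective attains it [4], [5]. This is the connectivity threshold of the *intersection graph*, formed by the common edges.

The closest general results also rest on that graph. Rácz and Sridhar [6] obtain exact matching in inhomogeneous models with sufficiently small edge probabilities when its minimum expected degree is at least $(1+\varepsilon)\log n$. Vassaux [7] bounds the number of recoverable nodes through its local density. He also shows, for a class of weakly inhomogeneous models, that its small tree components obstruct matching. Our examples lie outside these conditions, since almost every node can be isolated in their intersection graphs.

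With seeds, large neighborhoods are used by Mossel and Xu [8] and by Yu, Xu and Lin [9]. Qi et al. [10] match random dot product graphs without edge correlation, also using seeds. To our knowledge, the best possible performance of a seedless multi-hop objective has not been determined before.

Several ingredients are borrowed. The isolated-node argument follows [4]. Overlapping groups are an established model of social networks [11]. Our construction uses Erdős's deletion method [12] and robust asymmetry in the spirit of [13]. Lemma 1 is a form of decoupling by random coloring [14]. We also use the Chernoff, Efron–Stein and Harris inequalities [15].

## III. Network Model and Problem Formulation

### A. Network Model

We use the model $\mathcal G(n,\mathbf p;s,t)$ of [1]. The underlying network $G$ on $V=\{1,\dots,n\}$ contains each pair $e$ independently with probability $p_e$. This includes every deterministic network.

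The networks $A$ and $B^+$ keep each edge of $G$ independently with probability $s$. An independent set $U\subseteq V$ keeps each node with probability $t$. The adversary observes $A$ and a uniformly relabeled copy of $B=B^+[U]$. Write

$$D=\frac1n\sum_{u,v}p_{uv},\qquad \lambda=sD,\qquad q_e=sp_e,\qquad q=\max_e q_e.$$

**Definition 1.** ***(Balanced model)*** *The model is balanced if $\sum_vp_{uv}=\Theta(D)$ uniformly in $u$.*

The rate $t\in(0,1]$ is fixed, while $s$ and $\mathbf p$ may depend on $n$. "W.h.p." means with probability tending to one. In a balanced model with $\lambda=\Omega(\log n)$, Chernoff's bound shows that w.h.p.

$$\text{all degrees in }A\text{ and }B^+\text{ are }O(\lambda).\tag{1}$$

### B. Problem Formulation

A matching is an injection $\pi:U\to V$, and the correct matching $\pi_0$ is the inclusion. Let $P_\pi$ be the matrix of $\pi$, and let $A^{(i)},B^{(i)}$ indicate the pairs at distance exactly $i$.

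**Definition 2.** ***(CAD [1])*** *The CAD at level $l$ is*
$$\Gamma^{(l)}_\pi=\sum_{i=1}^l\|A^{(i)}-P_\pi B^{(i)}P_\pi^T\|_F^2.$$
*Level $l$ succeeds if $\pi_0$ is its unique minimizer, and fails otherwise.*

An ordered pair $(u,v)\in U^2$ *agrees* under $\pi$ if
$$1\le\operatorname{dist}_B(u,v)=\operatorname{dist}_A(\pi u,\pi v)\le l.$$
Let $h(\pi)$ count the agreeing pairs. Expanding the squares shows that $\Gamma^{(l)}_\pi+2h(\pi)$ does not depend on $\pi$, so minimizing CAD means maximizing $h$. We put
$$r=\lfloor l/2\rfloor,\qquad \kappa_l=2l-r=\lceil3l/2\rceil.$$

## IV. Conditions That Prevent Correct Matching

### A. Preliminary Bounds

Multi-hop relations share edges and are strongly dependent. We handle this by singling out one edge of each configuration.

An *item* consists of a node pair $e$, called its *pivot*, and a list of certificates. A *certificate* specifies at most $2l$ pairs other than $e$, and requires each to lie in $A$, in $B^+$, or in both. The item is *ready* if one of its certificates holds. For a fixed finite family of items, let

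- $X$ be the number of ready items whose pivot lies in $A$;
- $\bar X$ be the sum, over ready items, of the probability $q_e$ of the pivot;
- $M$ be the largest number of ready items with the same pivot.

**Lemma 1.** *Let $C_l=4^{l+1}$. For all $\theta\ge1$ and $M_0,y>0$,*
$$\mathbb P\left(M\le M_0,\ X>C_l\,\frac{\theta\bar X+M_0y}{\log(1+\theta)}\right)\le C_le^{-y}.$$

Let $Z_{ij}(a,b)$ count the nodes joined to $a$ by a path of length $i$ in $A$ and to $b$ by a path of length $j$ in $B^+$.

**Lemma 2.** *Suppose that the model is balanced, $\lambda\ge\log n$ and $s\lambda=O(1)$. W.h.p. all degrees in $A\cap B^+$ are $O(\log n)$, and for all $a,b\in V$ and $0\le i,j\le l$,*
$$Z_{ij}(a,b)=O\big(q\lambda^{i+j-1}+\log^in\big).$$

Both lemmas are proved in Appendix A.

### B. The Logarithmic Barrier

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and suppose that $q=o(1)$.*

*(a) If $t\lambda\le(1-\varepsilon)\log n$, every estimator returns $\pi_0$ with probability $o(1)$, even if it knows $\mathbf p$.*

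*(b) If $st\lambda\le(1-\varepsilon)\log n$, level 1 fails w.h.p. If in addition the model is balanced and $q(1+\lambda)^{2l-1}=o(1)$, level $l$ fails w.h.p.*

*Proof.* *1) Isolated nodes of $B$.* Let $f(U)=\sum_{u,v\in U}q_{uv}$. Its mean is $t^2n\lambda$. By the Efron–Stein inequality, its variance is
$$O\Big(\sum_u\Big(\sum_vq_{uv}\Big)^2\Big)=O(qn^2\lambda)=o(n^2\log n).$$
Hence w.h.p. $|U|=(t+o(1))n$ and $f(U)\le(1-\varepsilon/2)|U|\log n$.

Condition on such a $U$, and let $I$ be the set of isolated nodes of $B$. By Jensen's inequality,
$$\mathbb E|I|\ge|U|\exp\big(-(1+O(q))f(U)/|U|\big)\to\infty.$$
For $u\ne v$ we have $\mathbb P(u,v\in I)=\mathbb P(u\in I)\mathbb P(v\in I)/(1-q_{uv})$. Chebyshev's inequality therefore gives $|I|=(1+o(1))\mathbb E|I|$ w.h.p. Permuting the hidden identities within $I$ changes neither the observation nor its probability. This proves (a).

*2) Nodes in no agreeing pair.* Now let $I$ be the set of nodes of $U$ with no edge in $A\cap B$. Step 1, with $sq_e$ in place of $q_e$, gives $|I|=(1+o(1))\mathbb E|I|\to\infty$. At level 1, these nodes lie in no agreeing pair of $\pi_0$.

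At level $l$, suppose that $u\in I$ lies in an agreeing pair. The two shortest paths leave $u$ by different edges, so $u$ lies on a cycle of length at most $2l$ in $A\cup B^+$. This increasing event has probability $O(q(1+\lambda)^{2l-1})=o(1)$. By Harris's inequality, conditioning on the decreasing event $u\in I$ cannot raise that probability. By Markov's inequality, w.h.p. most nodes of $I$ lie in no agreeing pair.

In either case, exchanging two such nodes does not decrease $h$. □

**Remark.** In balanced models with polylogarithmic degree and $\max_ep_e\le n^{-\Omega(1)}$, no fixed level succeeds when $st\lambda\le(1-\varepsilon)\log n$. Examples in this range must therefore have larger edge probabilities than Theorem 2 of [1] permits.

### C. The Polynomial Barrier

**Theorem 2.** *Let $l\ge2$. Suppose that the model is balanced, $\lambda\ge\log^4n$ and $\lambda^{\kappa_l}=o(D)$. For every fixed $\delta>0$, w.h.p. every minimizer of $\Gamma^{(l)}$ matches fewer than $\delta n$ nodes correctly.*

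*Proof.* We show that correctly matched nodes contribute little to $h$, and that rearranging them contributes more. Since $q\le s=\lambda/D$, the hypotheses give
$$s\lambda=o(1),\qquad q\lambda^{2l-1}=o(\lambda^r),\qquad q\lambda^{2r-1}=o(1).\tag{2}$$

*1) The contribution of correct nodes.* If $(u,v)$ agrees under $\pi$ and $\pi v=v$, then $v$ is counted by $Z_{ii}(\pi u,u)$ for some $i\le l$. By Lemma 2, simultaneously for all $\pi$, the number of agreeing pairs containing a correct node is
$$O\big(n(q\lambda^{2l-1}+\log^ln)\big)=o(n\lambda^r).\tag{3}$$
Here we used (2) and $l\le3r$.

*2) Clusters in every large set.* Let $Y$ be $A$ or $B$. W.h.p. all its degrees are $\Theta(\lambda)$. Call a path in $Y$ *bad* if it is not the unique shortest path between its ends.

If a path of length $j\le2r$ is bad, two of its nodes are joined by a path of length at most $2r$ that shares no edge with it. Given that the first path is present, this has probability $O(q\lambda^{2r-1})=o(1)$. So w.h.p. there are $o(n\lambda^j)$ bad paths of each length $j\le 2r$. In particular, all but $o(n)$ nodes are *typical*, meaning that they are midpoints of only $o(\lambda^{2r})$ bad paths of length $2r$.

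Take any $W'\subseteq U$ with $|W'|\ge\delta n/2$. There are $\Omega(n\lambda^r)$ paths of length $r$ starting in $W'$. Only $o(n\lambda^r)$ of them are bad or end at an atypical node. Hence some typical node $w$ is the end of $z=\lceil c\lambda^r\rceil$ good ones, for a constant $c>0$. Their starting points are distinct, and we call this set of $z$ nodes a *cluster*.

Two of these paths with different last edges meet only at $w$, by uniqueness of shortest paths. They form a path of length $2r$ with midpoint $w$. Thus all but
$$O(z\lambda^{r-1})+o(\lambda^{2r})=o(z^2)$$
ordered pairs in the cluster are at distance exactly $2r$ in $Y$.

*3) The rearrangement.* Suppose that $\pi$ fixes a set $W$ of at least $\delta n$ nodes. Note that $z=o(n)$, since $\lambda^{\kappa_l}\le D\le n$. By repeating Step 2, we find $J=\lfloor\delta n/(2z)\rfloor$ disjoint clusters of $B$ in $W$. We likewise find $J$ disjoint clusters of $A$ in $W$.

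Replace $\pi$ on $W$ by a permutation of $W$ that maps the former clusters onto the latter. By (3), we lose $o(n\lambda^r)$ agreeing pairs. Since $2r\le l$, the clusters supply $(1-o(1))Jz^2=\Omega(n\lambda^r)$ agreeing pairs. So $\pi$ does not maximize $h$. □

## V. Networks That Attain the Bounds

### A. Affiliation Networks

An *affiliation network* $H$ is given by a family of groups $K\subseteq V$, with two nodes adjacent when they share a group. Its *incidence graph* joins each node to its groups.

We need a network that no wrong matching nearly preserves. A *link* is a pair $(a,b)\in V^2$, read as matching $b$ in the second network to $a$ in the first. An *error set* $\mathcal S$ is a set of links with $a\ne b$ whose first coordinates are distinct and whose second coordinates are distinct. Let $\mathcal D=\{(v,v):v\in V\}$. For nonnegative functions $f,g$ on $V^2$, define
$$\langle f,g\rangle_{\mathcal S}=\sum_{(a,b)\in\mathcal S}\ \sum_{(a',b')\in\mathcal S\cup\mathcal D}f(a,a')\,g(b,b').$$
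We also write $H$ for the adjacency indicator of $H$.

**Lemma 3.** *Fix $k,l\ge2$ and let $\log^{3/2}n\le m\le n^{1/(9l)}$. For large $n$ there is an affiliation network $H$ such that:*

*(H1) There are $k\lceil n/m\rceil$ groups, each of size $(1+o(1))m$, and each node lies in $k$ or $k-1$ of them.*

*(H2) The incidence graph has no cycle of length at most $4l$.*

*(H3) Every error set satisfies $\langle H,H\rangle_{\mathcal S}\le8m|\mathcal S|$.*

The proof is in Appendix B. It matters that the constant in (H3) does not grow with $k$.

By (H2), two groups share at most one node. Split a path of $H$ of length at most $l$ into maximal segments within single groups. This gives a non-backtracking walk of length at most $2l$ in the incidence graph, which by (H2) is determined by its ends. We obtain the following property.

*(H4) If distinct nodes $a,a'$ share a group, all paths of length at most $l$ between them stay in that group. Otherwise, all such paths pass through one common third node.*

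### B. Condition for Correct Matching

Set $p_e=p$ on the edges of $H$ and $p_e=0$ elsewhere, and put
$$d=spm,\qquad \sigma=d^{2l}/m.$$
The model is balanced, with $q=d/m$ and $\lambda=(1+o(1))kd$.

**Theorem 3.** *Fix $l\ge2$, $t\in(0,1]$ and $\varepsilon>0$. Let $k$ be a sufficiently large constant, and let $m$ and $H$ be as in Lemma 3. Level $l$ succeeds w.h.p. in each of the following cases:*

*(a) $m=d^l$ and $ktd\ge(1+\varepsilon)\log n$;*

*(b) $p=1$ and $d^l\le m\le d^{\kappa_l}/\log^{l+2}n$.*

In case (b) the hypotheses imply
$$d\ge\log^2n,\qquad \sigma\ge d^r\log^{l+2}n,\qquad s\lambda=O(1).\tag{4}$$
So both cases have $ktd\ge(1+\varepsilon)\log n$ and $\sigma/\log n\to\infty$. Constants in $O(\cdot)$ may depend on $k$, but the named constants below do not.

The proof uses two lemmas, proved in Appendices C and D. The first counts correct agreements.

**Lemma 4.** *There is $c=c(l,t,\varepsilon)>0$ such that, under the hypotheses of Theorem 3, w.h.p. every $u\in U$ has at least $ck\sigma$ nodes $v\in U$ at distance exactly $l$ in both $A$ and $B$.*

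The second controls wrong agreements. Consider oriented paths in $H$ of length $i$, where $1\le i\le l$. Such a path is *full* if $i=l$ and it lies in one group, and *thin* otherwise. In case (a), its *pivot* is its first edge. In case (b), its pivot is the edge followed by exactly $\min(r,i-1)$ further edges.

Let $F_A(a,a')$ indicate that $A$ contains a full path from $a$ to $a'$. Let $\bar F_A(a,a')$ be $q$ times the number of full paths of $H$ from $a$ to $a'$ whose non-pivot edges all lie in $A$. Define $T_A,\bar T_A$ in the same way for thin paths. Define $F_B,\bar F_B,T_B,\bar T_B$ using $B^+$.

**Lemma 5.** *Let $\theta=\sqrt d$ in case (a) and $\theta=1$ in case (b). W.h.p., uniformly over error sets $\mathcal S$, for $f\in\{F_A,T_A\}$ and $g\in\{F_B,T_B,H\}$,*
$$\langle f,g\rangle_{\mathcal S}\le2C_l\theta\,\langle\bar f,g\rangle_{\mathcal S}+o(\sigma)|\mathcal S|.$$
*The same holds with the two networks and the two coordinates exchanged.*

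*Proof of Theorem 3.* We bound the wrong agreements through thin paths and through full paths, and then compare them with the correct agreements that are lost.

*1) Thin paths.* We claim that $\bar T_A(a,a')=O(qd^{l-2})$. Deleting the pivot of a path of length $i$ leaves two paths in $A$, starting at $a$ and $a'$, with $i-1$ steps in total. By (1), each step has $O(d)$ choices. This proves the claim for $i<l$. For a thin path with $i=l$, (H4) forces one step to end at a prescribed node, so again there are $O(d^{l-2})$ choices.

For each $b$, only $O(d^l)$ nodes $b'$ have $F_B(b,b')+T_B(b,b')>0$. Each is the second coordinate of at most two links of $\mathcal S\cup\mathcal D$. Since $\sigma=qd^{2l-1}$,
$$\langle\bar T_A,F_B+T_B\rangle_{\mathcal S}=O(\sigma/d)|\mathcal S|.$$
Lemma 5 and its symmetric form now give
$$\langle T_A,F_B+T_B\rangle_{\mathcal S}+\langle F_A,T_B\rangle_{\mathcal S}=o(\sigma)|\mathcal S|.\tag{5}$$

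*2) Full paths.* In case (a), we have $F_A,F_B\le H$ and $\sigma=m$. So (H3) gives $\langle F_A,F_B\rangle_{\mathcal S}\le8\sigma|\mathcal S|$.

In case (b), w.h.p. every degree within a group is at most $2d$ in both samples, because $d\ge\log^2n$. Hence $\bar F_A,\bar F_B\le q(2d)^{l-1}H$. Put $\rho=2^lC_ld^l/m=O(1)$. Applying Lemma 5 once on each side gives
$$\langle F_A,F_B\rangle_{\mathcal S}\le\rho\langle H,F_B\rangle_{\mathcal S}+o(\sigma)|\mathcal S|\le\rho^2\langle H,H\rangle_{\mathcal S}+o(\sigma)|\mathcal S|.$$
By (H3) and (5), in both cases
$$\langle F_A+T_A,F_B+T_B\rangle_{\mathcal S}\le C'\sigma|\mathcal S|,\qquad C'=9\cdot4^lC_l^2.\tag{6}$$

*3) Comparison.* Let $\pi\ne\pi_0$, let $S=\{u\in U:\pi u\ne u\}$, and let $\mathcal S=\{(\pi u,u):u\in S\}$. Pairs outside $S$ contribute equally to $h(\pi)$ and $h(\pi_0)$.

By Lemma 4, at least $ck\sigma|S|$ pairs meeting $S$ agree under $\pi_0$. By (6), at most $2C'\sigma|S|$ such pairs agree under $\pi$. For $k>2C'/c$ we obtain $h(\pi)<h(\pi_0)$, simultaneously for all $\pi\ne\pi_0$. □

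### C. The Best Possible Gain

**Corollary 1.** *Fix $s,t\in(0,1]$, $l\ge2$ and $\varepsilon\in(0,1)$, and consider models with $\max_ep_e=o(1)$. If $D\le(1-\varepsilon)\log n/(st)$, every estimator errs w.h.p. If $D\le(1-\varepsilon)\log n/(s^2t)$, level 1 fails w.h.p. There is a model with $D=(1+\varepsilon+o(1))\log n/(st)$ on which level $l$ succeeds w.h.p.*

*Proof.* Use Theorem 1, and Theorem 3(a) with $d=(1+\varepsilon)\log n/(kt)$, $m=d^l$ and $p=d/(sm)=o(1)$. □

**Remark.** For $t=1$, the one-hop bound is attained on Erdős–Rényi networks [5]. At a fixed sampling rate, collectiveness thus lowers the least feasible mean degree by the factor $s$. Two hops already achieve this, and no method achieves more.

**Corollary 2.** *Fix $l\ge2$ and let $\log^{9l}n\le D\le n^{1/(9l)}$. If $sD=o(D^{1/\kappa_l})$, level $l$ fails w.h.p. in every balanced model of mean degree $D$. There is a deterministic balanced network of mean degree $(1+o(1))D$ on which level $l$ succeeds w.h.p. whenever*
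$$(D\log^{l+3}n)^{1/\kappa_l}\le sD\le D^{1/l}.$$

*Proof.* For the first claim, use Theorem 2 when $\lambda\ge\log^4n$. Otherwise $s(1+\lambda)^{2l-1}=O(\log^{8l}n/D)=o(1)$, and Theorem 1(b) applies. For the second, use Theorem 3(b) with $m=D/k$ and $d=sD/k$. The interval is nonempty because $\kappa_l\ge3l/2$ and $D\ge\log^{9l}n$. □

**Corollary 3.** *Fix $l\ge2$ and $1/\kappa_l<\beta<1/\kappa_{l-1}$. Take the network of Corollary 2 with $D=n^{1/(9l)}$ and $sD=D^\beta$. W.h.p. level $l$ succeeds, level 1 fails, and every minimizer at each level $2\le j<l$ matches $o(n)$ nodes correctly. Moreover, w.h.p. only $n^{1-\Omega(1)}$ nodes touch an edge of $A\cap B$.*

*Proof.* Since $\kappa_{l-1}\ge l$, Corollary 2 applies at level $l$. Theorems 1(b) and 2 apply at the lower levels. The expected number of common edges is $O(nD^{2\beta-1})$, and $\beta<1/2$. □

## VI. Conclusion

Collectiveness cannot overcome isolated nodes, but it can remove the need for common edges. At fixed sampling rates and vanishing edge probabilities, it reaches the limit imposed by isolated nodes of the anonymized sample. For balanced networks in the range of Corollary 2, the least observed degree at levels $2,3,4,5,\dots$ is $D^{1/3},D^{1/5},D^{1/6},D^{1/8},\dots$, up to polylogarithmic factors. It remains open to remove these factors, to treat strongly unequal degrees, and to find the minimizer efficiently on these networks.

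## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Color each node pair red or blue by an independent fair coin. Let $X'$ count the items with a red pivot in $A$ and an entirely blue certificate that holds. Given the networks, $0\le X'\le X$ and $\mathbb EX'\ge2^{-2l-1}X=2X/C_l$. Therefore $X'\ge X/C_l$ with conditional probability at least $1/C_l$.

Now condition instead on the colors and on both samples at the blue pairs. Then $X'=\sum_{e\text{ red}}c_e\mathbf 1_{\{e\in A\}}$, with known coefficients and independent indicators. Always $c_e\le M$ and $\mu:=\sum_ec_eq_e\le\bar X$. If $\max_ec_e\le M_0$, convexity gives
$$\mathbb E\,(1+\theta)^{X'/M_0}\le\exp(\theta\mu/M_0).$$
By Markov's inequality, the event
$$\max_ec_e\le M_0,\qquad X'\log(1+\theta)>\theta\mu+M_0y$$
has probability at most $e^{-y}$. It occurs whenever the event in the lemma occurs and $X'\ge X/C_l$. The lemma follows. □

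*Proof of Lemma 2.* Expected degrees in $A\cap B^+$ are $O(s\lambda)=O(1)$, so Chernoff's bound gives the first claim. If $i=0$ or $j=0$, then $Z_{ij}\le1$. Let $i,j\ge1$.

First count the nodes $x$ whose two paths can be chosen with different last edges. Take one item for each ordered pair $(w,x)$, with pivot $wx$. A certificate consists of a path of length $i-1$ from $a$ to $w$ in $A$ and a path of length $j$ from $b$ to $x$ in $B^+$, neither using $wx$.

Here $M\le2$, and $\bar X=O(q\lambda^{i+j-1})$ by (1). Lemma 1 with $\theta=1$ and $y=3\log n$ bounds the count by $O(q\lambda^{i+j-1}+\log n)$, simultaneously for all $a,b$.

Every other node counted by $Z_{ij}$ is joined by a common edge to a node counted by $Z_{i-1,j-1}$. Hence
$$Z_{ij}\le O(q\lambda^{i+j-1}+\log n)+O(\log n)\,Z_{i-1,j-1}.$$
Induction and $\log n\le\lambda$ complete the proof. □

## Appendix B: Proof of Lemma 3

*1) Construction.* Take $k$ layers of $\nu=\lceil n/m\rceil$ groups. Each node independently joins one uniform group in each layer. W.h.p. all groups have size $(1+o(1))m$, which is at most $2m$.

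Any $j$ specified memberships occur with probability at most $\nu^{-j}$. Two intersecting cycles of length at most $4l$ form a subgraph with at most $8l$ edges and more edges than vertices. The expected number of such subgraphs of the incidence graph is $O(m^{8l}/n)=o(1)$. So w.h.p. these short cycles are vertex-disjoint. Deleting one membership from each gives (H1) and (H2), and hence (H4).

*2) A property of the random choice.* Let $\mathcal J$ be a family of $j$ ordered pairs of groups, where $1\le j\le k^4\nu$. A link $(a,b)$ with $a\ne b$ *fits* $\mathcal J$ if there are three members $(K_i,K_i')$ with $a\in K_i$ and $b\in K_i'$, where the $K_i$ are distinct and the $K_i'$ are distinct.

Before the deletions, a given link fits with probability at most $j^3\nu^{-6}=O(\nu^{-3})$. These events are independent for node-disjoint links. The probability that some $5j$ node-disjoint links all fit is therefore at most
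$$\big(O(n^2/\nu^3)\big)^{5j}=\big(O(m^3/n)\big)^{5j}\le n^{-3j}.$$
There are at most $n^{2j}$ families of size $j$, so w.h.p. this happens for no family. Deleting memberships preserves the conclusion.

A link of an error set shares a node with at most two others. Thus fewer than $15j$ links of any error set fit $\mathcal J$.

*3) Proof of (H3).* By (H4), two distinct nodes have at most $2m$ common neighbors. The terms with $(a',b')\in\mathcal D$ therefore contribute at most $2m|\mathcal S|$.

The remaining terms contribute at most $\sum_{K,K'}|\mathcal S_{KK'}|^2$, where $\mathcal S_{KK'}=\mathcal S\cap(K\times K')$. These sets have size at most $2m$, and their sizes sum to at most $k^2|\mathcal S|$. Call $(K,K')$ *heavy* if $|\mathcal S_{KK'}|\ge m/k^2$. The other pairs contribute at most $m|\mathcal S|$. The number $j$ of heavy pairs is at most $k^4|\mathcal S|/m\le k^4\nu$.

Charge each heavy term to its links, at most $2m$ per link. Links in at most two heavy sets receive at most $4m|\mathcal S|$ in total.

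It remains to count the links in three or more heavy sets. A group is the first coordinate of at most $2k^3$ heavy pairs, and likewise the second. Two heavy sets that share a coordinate have at most one common link, since two groups share at most one node. So $O(j)$ links lie in two heavy sets sharing a coordinate. Every other link in three heavy sets fits the family of heavy pairs, and Step 2 bounds their number by $15j$.

These $O(j)$ links receive at most $2k^2m$ each, hence $O(|\mathcal S|)$ in total. Altogether $\langle H,H\rangle_{\mathcal S}\le(7m+O(1))|\mathcal S|\le8m|\mathcal S|$. □

## Appendix C: Proof of Lemma 4

*1) Every node has many active groups.* Choose $\eta\in(0,1/4)$ with $(1-\eta)(1-2\eta)(1+\varepsilon)>1$, and let $k\ge1/\eta$. Condition on $u\in U$. A group $K\ni u$ is *active* if $u$ has at least $c_1d$ neighbors in $K$ in each of $A$ and $B$.

These two degrees are binomial with means at least $(1-o(1))td$. For a small $c_1=c_1(\eta,t)\in(0,1)$, Chernoff's bound shows that $K$ is inactive with probability at most $e^{-(1-\eta)td}$. The groups of $u$ meet only at $u$, so these events are independent.

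If fewer than $\eta k$ groups are active, at least $(1-2\eta)k$ are inactive. This has probability at most
$$2^k\exp\big(-(1-\eta)(1-2\eta)ktd\big)=o(1/n).$$

*2) Every active group contributes.* W.h.p. $|K\cap U|\ge tm/2$ for every group. Condition on such a $U$ and on the pairs at $u$, and let $K$ be active.

Run breadth-first search from $u$ in $A[K]$ and in $B[K\cap U]$. Let $R_i$ be the set of nodes reached within $i$ steps by either search. Let $N_i^A$ and $N_i^B$ be the two $i$th layers with $R_{i-1}$ removed. These sets are determined by the pairs meeting $R_{i-1}$. Given those pairs, the pairs between $N_i^A\cup N_i^B$ and $K\setminus R_i$ retain their independent original laws.

For $i\le l-1$ we have $|R_i|=O(d^{l-1})=o(m)$, unless (1) fails, in which case we stop. So at least $tm/4$ candidates $v\in(K\cap U)\setminus R_i$ remain. A candidate with an $A$-edge to $N_i^A$ belongs to $N_{i+1}^A$, and the same holds for $B$.

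Suppose that $|N_i^A|,|N_i^B|\ge c_id^i$, as is true for $i=1$. Since $qd^i\le1$, each of the two attachment events has probability at least $qc_id^i/2$, independently over candidates. For $i\le l-2$, Chernoff's bound gives the next hypothesis with $c_{i+1}=tc_i/16$, except with probability $e^{-\Omega(d^2)}$.

At $i=l-1$, Harris's inequality shows that a candidate attaches in both networks with probability at least $(qc_{l-1}d^{l-1}/2)^2$. Hence at least $tc_{l-1}^2\sigma/32$ candidates do so, except with probability $e^{-\Omega(\sigma)}$. By (H4), their distance from $u$ is exactly $l$ in the whole of $A$ and of $B$.

The failure probabilities in this step are $n^{-\omega(1)}$, so a union bound covers all $u$ and $K$. Different groups of $u$ supply different nodes. The lemma follows with $c=\eta tc_{l-1}^2/32$. □

## Appendix D: Proof of Lemma 5

The pair $(A,B^+)$ is exchangeable, so it suffices to prove the displayed inequality. Fix $f$ and $g$.

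For each term $((a,b),(a',b'))$ of the sum and each edge $e$ of $H$, form an item with pivot $e$. A certificate consists of

- a path $P$ of $H$ from $a$ to $a'$, of the type specified by $f$, with pivot $e$ and all other edges in $A$;
- a path $Q$ of $B^+$ from $b$ to $b'$, of the type specified by $g$, that does not use $e$.

When $g=H$, omit $Q$ and keep only the terms with $bb'\in H$. In all cases $\bar X\le\langle\bar f,g\rangle_{\mathcal S}$.

Call a term *degenerate* if there are paths $P\subseteq A$ from $a$ to $a'$ and $Q\subseteq B^+$ from $b$ to $b'$, both of length at most $l$, such that $Q$ uses the pivot of $P$. Then
$$\langle f,g\rangle_{\mathcal S}\le X+\#\{\text{degenerate terms}\}.$$
We show that there are $o(\sigma)|\mathcal S|$ degenerate terms and that $X\le2C_l\theta\bar X+o(\sigma)|\mathcal S|$.

*1) Case (a).* The pivot contains $a$. In a degenerate term, $Q$ passes through $a\ne b$, so $b'$ is within distance $l-1$ of $a$ in $B^+$. By (1), there are $O(d^{l-1})=o(\sigma)$ such terms for each link of $\mathcal S$.

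Given the pivot of a ready item, there are two choices for $a$ and $O(d^{l-1})$ for $a'$. Thus $M=O(d^{l-1})$. There are at most $n^{2j}$ error sets of size $j$, so Lemma 1 with $y=3|\mathcal S|\log n$ applies w.h.p. to all of them. Its additive error is
$$O\left(\frac{d^{l-1}\log n}{\log d}\right)|\mathcal S|=o(\sigma)|\mathcal S|,$$
because $\log n=O(d)$ and $\sigma=d^l$.

*2) Degenerate terms in case (b).* Put $r'=l-1-r\le r$. The pivot has at most $r'$ edges before it and at most $r$ after it. Write it as $xx'$, in the direction of $P$.

Fix $(a,b)$. The node $x$ lies on both paths, so Lemma 2 gives $O(qd^{r'+l-1}+\log^{r'}n)$ choices for it. Since $xx'$ is a common edge, there are $O(\log n)$ choices for $x'$. There are then $O(d^r)$ choices for $a'$. By (4), the number of degenerate terms for each link is
$$O\big(qd^{2l-2}\log n+d^r\log^ln\big)=o(\sigma).$$

*3) The bound on $X$ in case (b).* We partition the items into families and apply Lemma 1 to each with $\theta=1$. Both $X$ and $\bar X$ add over the families.

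First take a single link $(a,b)$ together with all $(a',b')\in\mathcal D$. In a ready item, $a'$ is within distance $r$ in $A$ of an end of the pivot, so $M=O(d^r)$. Taking $y=3\log n$ covers all $n^2$ possible links. The additive errors total $O(d^r\log n)|\mathcal S|$.

For terms with both links in $\mathcal S$, partition $V$ uniformly at random into $J=\lceil d^r\rceil\le n$ classes, independently of the networks. By (1) and Chernoff's bound, w.h.p. each ball of radius $r$ in $A$ contains $O(\log n)$ nodes of each class. Let $\mathcal S_i$ consist of the links of $\mathcal S$ whose first coordinate lies in class $i$.

Consider the items from $\mathcal S_i\times\mathcal S_j$. In a ready item, each of $a$ and $a'$ is within distance $r$ of an end of the pivot. Hence $M=O(\log^2n)$.

Given the partition, this family is determined by $i$, $j$ and $\mathcal S_i\cup\mathcal S_j$. There are at most $n^{2+2z}$ possibilities with $|\mathcal S_i\cup\mathcal S_j|=z\ge1$. Taking $y=5z\log n$ covers them all w.h.p. The additive errors total
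$$O(\log^3n)\sum_{i,j}\big(|\mathcal S_i|+|\mathcal S_j|\big)=O(d^r\log^3n)|\mathcal S|.$$
By (4), both totals are $o(\sigma)|\mathcal S|$. □
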